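\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand\eps{\varepsilon}
\newcommand\pr{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\Erw{\mathbb E}
\newcommand\ZZ{\mathbb Z}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\mad{m_{\mathrm{ad}}}
\newcommand\mdis{m_{\mathrm{dis}}}
\newcommand\mloc{m_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Spatial coupling saves tests when pools are local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ individuals on a $d$-dimensional torus are infected independently, $k=n^\theta$ of them on average, $0<\theta<1$. Unconstrained non-adaptive group testing takes $\minf$ tests, and spatial coupling serves only to make inference efficient. We ask for the best way to couple if every pool must fit into a cube that holds $\omega\ln k$ infected individuals on average, where $\omega$ is a large constant. We determine the least number of tests, over all such designs, up to a factor $1+o(1/\omega)$, except for one value of $\theta$ in dimension one. For $\theta>\ln2/(1+\ln2)$ the relative excess over $\minf$ is asymptotically $\mu^d/(2\omega)$, where $\mu=0.5746\ldots$ is the $L^2$ autoconvolution constant of additive combinatorics, and a polynomial time algorithm attains it. For $\theta<\ln2/(1+\ln2)$ the excess is asymptotically $2.138\ldots/\omega$ if $d=1$, but it vanishes altogether if $d\geq2$; here our algorithm takes quasi-polynomial time. In both regimes, testing disjoint batches of the same size is strictly worse.
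\hfill{\em MSC: 05C80, 60C05, 68P30}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Spatial coupling is a way of arranging random queries along a line or a ring, so that each query involves only nearby variables. It is usually an algorithmic device. A plain random design already contains enough information, and the geometry merely lets an efficient algorithm extract it~\cite{KRU}.

Group testing is a case in point. We are to find about $k=n^\theta$ infected individuals among $n$ by testing pools, a test being positive iff its pool contains an infected individual. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{Opt} proved that if all tests are run in parallel, the threshold for exact recovery is
\begin{equation*}
\minf=\max\{\mdis,\mad\},\qquad\text{where}\quad\mdis=\frac{k\ln k}{\ln^22},\quad\mad=\frac{k\ln(n/k)}{\ln2}.
\end{equation*}
The term $\mad$ is the counting bound. The term $\mdis$ is caused by \emph{disguised} individuals, all of whose tests contain some other infected individual. It dominates for $\theta>\theta^*=\ln2/(1+\ln2)$. The efficient algorithm {\tt SPIV} of~\cite{Opt} runs on a ring of compartments, where each test recruits evenly from a window covering a fraction $\ln\ln n/\sqrt{\ln n}$ of the ring. This geometry saves no tests, because a plain random design reaches $\minf$ as well, given exponential time~\cite{Thr}. Nor is there any reason to prefer one shape of the window to another.

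Now suppose that the geometry is real. Samples may arrive over time and keep only for a while, or they may be collected across a region and travel only so far. Then the width of the window is imposed on us. We could simply cut the population into batches of that width and test each batch separately. Does it save tests to let the windows overlap? If so, which coupling is best?

We answer both questions to leading order for windows that hold a large multiple of $\ln k$ infected individuals. Coupling does save tests. The best way to couple depends on the branch of $\minf$, and on the counting branch it depends drastically on the dimension.

\subsection{Local test designs}
Fix $d\geq1$ and $0<\theta<1$, let $n$ be a $d$th power and let $V=(\ZZ/n^{1/d}\ZZ)^d$. Every individual $x\in V$ is infected with probability $p=k/n$ independently, where $k=n^\theta$. The vector $\SIGMA\in\{0,1\}^V$ marks the infected individuals. A \emph{test design} is a bipartite graph between $V$ and a set of $m$ tests. We write $\partial a$ for the members of a test $a$ and $\partial x$ for the tests of an individual $x$. The test results are $\hat\SIGMA_a=\max_{x\in\partial a}\SIGMA_x$. A sequence of designs \emph{fails} if every inference procedure recovers $\SIGMA$ from $\hat\SIGMA$ with probability $o(1)$ as $n\to\infty$.

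Given a constant $\omega>0$, a \emph{window} is a cube in $V$ of side $b=\lceil(\omega\ln k/p)^{1/d}\rceil$. It has $W=b^d$ individuals, about $\omega\ln k$ of them infected. On this scale the most crowded window exceeds the average by a constant factor. A design is \emph{$\omega$-local} if each pool $\partial a$ is contained in some window. No other restriction applies.

Two constants govern the answer. The first is
\begin{equation*}
\mu=\inf\Big\{\|\varphi*\varphi\|_2^2:\ \varphi\text{ is a probability density on }[0,1]\Big\}.
\end{equation*}
White~\cite{White} proved $\mu>0.57463$, and he evaluated numerically a density close to the arcsine law that gives $0.57465$. We only need the elementary bounds $1/2\leq\mu\leq2/3$, which come from Cauchy--Schwarz and from the uniform density. The second constant is
\begin{equation*}
\kappa=(\sqrt2-1)\log_2(2+\sqrt2)-\tfrac12=0.2338\ldots.
\end{equation*}
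Let
\begin{equation*}
\mloc=\max\Big\{\Big(1+\frac{\mu^d}{2\omega}\Big)\mdis,\ \Big(1+\frac{\mathbf 1\{d=1\}}{2\kappa\omega}\Big)\mad\Big\}.
\end{equation*}

\begin{theorem}\label{T_lower}
For any $d\geq1$, $0<\theta<1$ and $\eps>0$ there is $\omega_0$ such that for every fixed $\omega>\omega_0$, any sequence of $\omega$-local designs with $m\leq(1-\eps/\omega)\mloc$ tests fails.
\end{theorem}

As this applies to the best design for each $n$, it covers randomised designs too. The next theorem matches the bound.

\begin{theorem}\label{T_upper}
For any $d\geq1$, $0<\theta<1$ with $(d,\theta)\neq(1,\theta^*)$ and any $\eps>0$ there is $\omega_0$ such that for every fixed $\omega>\omega_0$ there is a randomised $\omega$-local design with $m\leq(1+\eps/\omega)\mloc$ tests from which $\SIGMA$ can be inferred w.h.p. Inference takes polynomial time if $\theta>\theta^*$, and time $n^{O(\ln n)}$ otherwise.
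\end{theorem}

The designs are spatially coupled, but in general their tests do not recruit evenly. For $\theta>\theta^*$ a test spreads over its window according to a near-minimiser of $\|\varphi*\varphi\|_2$ in each coordinate. For $\theta<\theta^*$ and $d=1$ it takes nearly all its members from the two ends of the window.

\subsection{The benefit of coupling}
For $d\geq2$ the second term of $\mloc$ carries no correction. In fact, on that branch locality is entirely free once $\omega$ exceeds a constant.

\begin{theorem}\label{T_free}
For any $d\geq2$ and $0<\theta<\theta^*$ there is $\omega_0=\omega_0(d,\theta)$ such that for every fixed $\omega>\omega_0$ and every $\eps>0$ there is a randomised $\omega$-local design with $m\leq(1+\eps)\minf$ tests from which $\SIGMA$ can be inferred w.h.p.\ in time $n^{O(\ln n)}$.
\end{theorem}

The point is that $\omega_0$ does not depend on $\eps$. Since an $\omega$-local design remains local when $\omega$ grows, Theorems~\ref{T_lower} and~\ref{T_free} show that the threshold remains $\minf$ for some constant $\omega$ \emph{if and only if $d\geq2$ and $\theta<\theta^*$}.

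For comparison, call a design \emph{uncoupled} if each of its connected components contains at most $W$ individuals.

\begin{theorem}\label{T_batch}
For any $0<\theta<1$ and $0<\eps<1$ there is $\omega_0$ such that for every fixed $\omega>\omega_0$, any sequence of uncoupled designs fails if
\[m\leq\max\Big\{\Big(1+\frac{1-\eps}{2\omega}\Big)\mdis,\ \Big(1+(1-\eps)\sqrt{2/\omega}\Big)\mad\Big\}.\]
\end{theorem}

To leading order in $1/\omega$, the relative excess over $\minf$ is therefore as follows.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c}
&best design, $d=1$&best design, $d\geq2$&uncoupled designs\\\hline
$\theta<\theta^*$&$1/(2\kappa\omega)$&$0$&at least $\sqrt{2/\omega}$\\
$\theta>\theta^*$&$\mu/(2\omega)$&$\mu^d/(2\omega)$&at least $1/(2\omega)$
\end{tabular}
\end{center}

\subsection{Discussion}
We refer to~\cite{AJS} for a survey of group testing. The results of~\cite{Opt} are stated for exactly $k$ infected individuals. We work with independent infections throughout; see~\cite{BSP} for the unconstrained problem under both priors. Spatial coupling has since been carried over to noisy tests~\cite{Noisy} and to threshold tests~\cite{TGT}, in both cases with wide windows and for the sake of efficient inference. Other restrictions on pools have been studied as well: pools that form paths in a graph~\cite{CKMS}, pools that consist of all points in a box~\cite{BK}, and pools of bounded size~\cite{GGJZ}. Our restriction leaves the best pool size $\ln2/p$ available and lets a pool be any subset of a window.

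In coding theory it is classical that convolutional codes are more reliable than block codes of comparable length~\cite{Viterbi}, and uneven coupling is known to improve iterative decoding~\cite{SAJ}. Our results are related in spirit. The constant $\mu$ comes from the study of generalised Sidon sets~\cite{Green,MOB,White}, and we know of no earlier appearance in group testing. The role of the dimension in Theorem~\ref{T_free} is explained by a comparison between fluctuations in a volume and a gain along its boundary, as in the argument of Imry and Ma for random field spin systems~\cite{IM}.

The lower bounds in~\cite{Ald,BSP,Opt,MT} estimate the probability of being disguised by the Harris (FKG) inequality. That inequality cannot see locality, whose entire cost on the branch $\mdis$ lies in its slack. We therefore prove a second-order version, Lemma~\ref{L_Harris}, which bounds the slack from below by the pairwise overlaps of the pools. For two events, quantitative versions of the inequality go back to Talagrand~\cite{Tal}. On the positive side, the design and the polynomial time algorithm adapt those of~\cite{Opt}, with likelihood ratio weights in the spirit of~\cite{Noisy}. The exhaustive search is the vertex cover decoder of~\cite{Thr}. Its analysis by one entropy condition for each subset of the infected individuals follows a standard pattern~\cite{AS,SC}.

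Three questions remain open. We do not know whether the bounds for $\theta\leq\theta^*$ can be attained in polynomial time. For $(d,\theta)=(1,\theta^*)$ we show only that the excess has order $1/\omega$. Finally, apart from Theorem~\ref{T_free}, we do not determine the exact threshold at a given value of $\omega$.

\subsection{Organisation}
Section~\ref{S_pre} fixes notation. Section~\ref{S_lower} contains the proofs of Theorems~\ref{T_lower} and~\ref{T_batch}. In Section~\ref{S_upper} we construct the designs and prove Theorems~\ref{T_upper} and~\ref{T_free}.

\section{Preliminaries}\label{S_pre}

Throughout we abbreviate
\[L=\ln k,\qquad w=\omega L\sim pW,\qquad\beta=(1-\theta)/\theta,\qquad\nu=-\ln(1-p)\sim p.\]
Thus $\ln(1/p)=\beta L$ and $\mad=\beta\ln2\cdot\mdis$, and $\theta<\theta^*$ iff $\beta\ln2>1$. A set $S$ is free of infection with probability $e^{-\nu|S|}$.

We always choose a small $\delta>0$ first, then an integer $s$ and a profile (defined below), then a large $\omega$, and finally let $n\to\infty$. The constant in $O(\delta)$ depends on $d,\theta$ only. A term $o_\omega(1)$ tends to zero as first $n\to\infty$ and then $\omega\to\infty$. All other asymptotic notation refers to $n\to\infty$ and may hide any of the constants. We use the Chernoff and Azuma--Hoeffding inequalities~\cite{JLR}, and the Harris inequality~\cite{Harris}, which says that increasing events of independent variables are positively correlated.

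Let $h$ be the binary entropy function in nats, and let
\[\phi(u)=-\ln(1-e^{-u}),\qquad g_\lambda(u)=e^{u-\lambda}h(e^{-u}).\]
The functions $u\phi(u)$ and $h(e^{-u})$ vanish at $0$ and $\infty$. They attain their maxima $\ln^22$ and $\ln2$ only at $u=\ln2$. Differentiating gives
\begin{equation}\label{eq_g}
g_\lambda'(u)=e^{u-\lambda}\phi(u)=e^{-\lambda}\sum_{i\geq1}e^{-(i-1)u}/i.
\end{equation}
Hence $g_\lambda$ is concave on $[0,\infty)$. Since $g_\lambda(0)=0$, it follows that $h(e^{-u})/u$ is decreasing. Moreover,
\begin{equation}\label{eq_kappa}
2g_{\ln2}(\tfrac12\ln2)=(1+\kappa)\ln2.
\end{equation}
If a pool has $\lambda/\nu$ members and we know the states of all but $u/\nu$ of them, then $g_\lambda(u)$ is the conditional entropy of its result.

A \emph{profile} of width $s$ is a probability vector $f$ on $\{0,\ldots,s-1\}^d$. We let $\mu(f)=s^d\|f*f\|_2^2$. By Parseval's identity, $\|f*f\|_2^2=\|\hat f\|_4^4$.

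\begin{lemma}\label{L_auto}
Every profile satisfies $\mu(f)\geq\mu^d$. For any $\delta>0$ there is a profile with $0<f_r\leq\delta$ for all $r$ and $\mu(f)\leq\mu^d+\delta$.
\end{lemma}
\begin{proof}
Let $f^\circ$ minimise $\|\hat f\|_4^4$ over one-dimensional profiles of width $s$, with minimum $E$. The autoconvolution of the step function $\sum_rf^\circ_r\mathbf 1_{[r,r+1)}$ interpolates $f^\circ*f^\circ$ linearly, so its squared $L^2$ norm is at most $E$. Rescaling to $[0,1]$ gives $sE\geq\mu$, as in~\cite{White}. Define $\psi$ by $\hat\psi=|\hat f^\circ|^2\hat f^\circ$. Differentiating at $f^\circ$ towards the point mass at $r$ shows $\psi_r\geq E$ for $0\leq r<s$. For a $d$-dimensional profile $f$, H\"older's inequality now yields
\[E^d\leq\langle f,\psi^{\otimes d}\rangle\leq\|\hat f\|_4\|\hat\psi\|_{4/3}^d=\|\hat f\|_4E^{3d/4}.\]
Hence $\mu(f)\geq(sE)^d\geq\mu^d$.

For the second assertion take a nearly optimal density. Convolve it with a narrow continuous density, which does not increase the $L^4$ norm of the Fourier transform. Then rescale to $[0,1]$ and mix in a little of the uniform density. We obtain a continuous positive $\varphi$ with $\|\varphi*\varphi\|_2^2$ as close to $\mu$ as we like. The profiles $f_r=\int_{r/s}^{(r+1)/s}\varphi$ satisfy $\max f_r\to0$ and $\mu(f)\to\|\varphi*\varphi\|_2^2$ as $s\to\infty$. Take the $d$-fold product.
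\end{proof}

\section{The information-theoretic lower bound}\label{S_lower}

\subsection{Outline}
Call a set $I\subset V$ \emph{ambiguous} if some $\tau\neq\SIGMA$ agrees with $\SIGMA$ outside $I$, has at most as many ones as $\SIGMA$, and produces the same test results. In a local design, distant sets are ambiguous independently. So even a tiny probability of ambiguity is fatal.

For an uncoupled design we group the components into \emph{batches}, by uniting two groups of at most $W/2$ individuals for as long as possible. All batches but at most one then have between $W/2$ and $W$ individuals. We disregard the exceptional one.

\begin{lemma}\label{L_amb}
Let $I$ be a uniformly random translate of a cube of side $O(b)$ in an $\omega$-local design, or a uniformly random batch of an uncoupled design. If $I$ is ambiguous with probability at least $k^{-1+\Omega(1)}$, then the design fails.
\end{lemma}
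\begin{proof}
Whether $I$ is ambiguous depends only on the states of $I$ and of the individuals who share a test with $I$. There are $k^{1-o(1)}$ batches, and they are independent. In the local case, take a grid of $k^{1-o(1)}$ cubes separated by gaps of $2b$, and average over its shifts. In either case we find disjoint sets that are ambiguous independently, $k^{\Omega(1)}$ of them in expectation. W.h.p.\ at least $L$ of them are ambiguous. Then at least $L$ other vectors have the same results as $\SIGMA$ and, since $p<1/2$, at least the same prior probability. An inference procedure is correct on at most one vector for each outcome of the tests. Its success probability is thus at most $1/(L+1)+o(1)$.
\end{proof}

There are two sources of ambiguity. First, the tests of an individual must overlap one another, because they all lie close by. This makes disguise more likely.

\begin{proposition}\label{P_dis}
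For any $\eps>0$ and all sufficiently large $\omega$, $\omega$-local designs with $m\leq(1+\frac{\mu^d-\eps}{2\omega})\mdis$ tests fail. So do uncoupled designs with $m\leq(1+\frac{1-\eps}{2\omega})\mdis$ tests.
\end{proposition}

Second, an unusually crowded region may hold more entropy than the nearby tests can convey.

\begin{proposition}\label{P_count}
For any $0<\eps<1$ and all sufficiently large $\omega$, $\omega$-local designs in dimension one with $m\leq(1+\frac{1-\eps}{2\kappa\omega})\mad$ tests fail. So do uncoupled designs with $m\leq(1+(1-\eps)\sqrt{2/\omega})\mad$ tests.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{T_lower} and~\ref{T_batch}]
The two propositions cover every case except $d\geq2$ and $\mloc=\mad$. That case is the usual counting bound: w.h.p.\ $\SIGMA$ takes a value of prior probability $2^{-(1+o(1))\mad}$, and a procedure is correct on at most $2^m$ values.
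\end{proof}

\subsection{Proof of Proposition~\ref{P_dis}}
We begin with the refinement of the Harris inequality.

\begin{lemma}\label{L_Harris}
Let $S_1,\ldots,S_D\subset V$. Let $A_a$ be the event that $S_a$ contains an infected individual, and suppose that $r_a=1/\pr[A_a]\leq R$ for all $a$. Then for any $c>0$ and $0<\delta\leq1/3$,
\[\ln\frac{\pr[\bigcap_aA_a]}{\prod_a\pr[A_a]}\ \geq\ \frac{1-3\delta}{1+cR^2D/\delta}\sum_{a<a'}\min\{\nu|S_a\cap S_{a'}|,c\}(r_a-1)(r_{a'}-1).\]
\end{lemma}
\begin{proof}
Assume $D\geq2$. Denote the left-hand side by $\Phi$ and the sum by $\Sigma$. For $t\in[0,1]$ give each individual $y$ a $\mathrm{Po}(t\nu)$ number of shared marks. For each $a$ with $y\in S_a$, also give it a $\mathrm{Po}((1-t)\nu)$ number of marks reserved for $a$. All these numbers are independent. Call $a$ \emph{covered} if some $y\in S_a$ has a shared mark or a mark reserved for $a$. This has probability $1/r_a$ for every $t$. At $t=0$ the indices are covered independently, while at $t=1$ we recover the events $A_a$.

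For $T\subset[D]$ let $P_t(T)$ be the probability that all of $T$ is covered, and let $\Phi_t(T)=\ln P_t(T)+\sum_{a\in T}\ln r_a$. Then $\Phi_0=0$. By the Harris inequality, $\Phi_t(T)$ is non-negative and increasing in $T$. Let $U$ be the set of uncovered indices in $T$, and let $T_y=\{a\in T:y\in S_a\}$. The derivative of an expectation with respect to the mean of a Poisson variable is the expected effect of adding one to that variable. Therefore,
\begin{equation}\label{eq_Russo}
\frac{\partial P_t(T)}{\partial t}=\nu\sum_y\Big(\pr[\emptyset\neq U\subset T_y]-\sum_{a\in T_y}\pr[U=\{a\}]\Big)\geq\sum_{\{a,a'\}\subset T}\nu|S_a\cap S_{a'}|\,\pr[U=\{a,a'\}].
\end{equation}
In particular $\Phi_t(T)$ increases in $t$, and so $\Phi_t(T)\leq\Phi$. Put $\Psi=\Phi_t(T)-\Phi_t(T\setminus\{a,a'\})\geq0$. Inclusion--exclusion and the bound $P_t(T\setminus\{a\})\leq r_aP_t(T)$ give
\begin{equation}\label{eq_pair}
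\frac{\pr[U=\{a,a'\}]}{P_t(T)}\geq r_ar_{a'}e^{-\Psi}-r_a-r_{a'}+1\geq(r_a-1)(r_{a'}-1)-R^2\Psi.
\end{equation}

Let $\bar\Phi_t(j)$ be the mean of $\Phi_t(T)$ over all $T$ of size $j$. Truncate the coefficients in \eqref{eq_Russo} at $c$, insert \eqref{eq_pair} and average over $T$. This yields
\[\frac{\partial\bar\Phi_t(j)}{\partial t}\geq\frac{j(j-1)}{D(D-1)}\Sigma-\frac{cR^2D^2}2\big(\bar\Phi_t(j)-\bar\Phi_t(j-2)\big).\]
Sum over the $q=\lceil\delta D\rceil\leq D-1$ largest values of $j$. For each of them the coefficient of $\Sigma$ is at least $1-3\delta$, and the differences telescope to at most $2\Phi$. Integrating over $t$ gives $q\Phi\geq q(1-3\delta)\Sigma-cR^2D^2\Phi$, as required.
\end{proof}

Now consider local or uncoupled designs with $m\leq(1+\eta)\mdis$ tests, where $0\leq\eta\leq1/\omega$, that do not fail. Passing to a subsequence, we assume that the success probability is bounded away from zero. Our aim is a lower bound on $\eta$.

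At most $m=o(n)$ individuals are tested on their own. From now on we ignore tests with fewer than two members, and $m$ counts the others. Let
\[\lambda_a=\nu(|\partial a|-1),\qquad E_x=\sum_{a\in\partial x}\phi(\lambda_a).\]
For $x$ not tested on its own, define $\Phi_x$ by $\pr[x\text{ is disguised}]=\exp(\Phi_x-E_x)$. Thus $\Phi_x\geq0$ is the slack in the Harris inequality for the sets $\partial a\setminus\{x\}$, $a\in\partial x$.

\begin{claim}\label{C_exp}
There are $L'\leq L$ with $L'\sim L$ and a set $X$ of $(1-o(1))n$ individuals, none tested on its own, such that $E_x-\Phi_x\geq L'$ for all $x\in X$.
\end{claim}
\begin{proof}
Let $\bar P$ be the probability that a uniformly random individual is disguised. Being disguised is independent of one's own state. Hence a random window contains $pW\bar P$ disguised infected individuals on average. Any one of them makes the window ambiguous. A window holds more than $L^2$ infected individuals with probability $o(n^{-2})$. So it is ambiguous with probability at least $(pW\bar P-1/n)/L^2$. Lemma~\ref{L_amb} forces $\bar P\leq k^{-1+o(1)}$, and Markov's inequality completes the proof.
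\end{proof}

Double counting shows $p\sum_xE_x\leq\sum_a\lambda_a\phi(\lambda_a)+mp\phi(\nu)$, and $p\phi(\nu)=o(1)$. Consequently,
\begin{equation}\label{eq_budget}
\sum_a\big(\ln^22-\lambda_a\phi(\lambda_a)\big)+p\sum_{x\notin X}E_x+p\sum_{x\in X}(E_x-L')\leq m\ln^22-(1-o(1))kL\leq(\eta+o(1))kL.
\end{equation}
Every summand on the left is non-negative. In particular, $m\geq(1-o(1))\mdis$.

Call a test \emph{good} if $|\lambda_a-\ln2|\leq\delta$. Call an individual $x$ \emph{good} if $x\in X$ and $E_x\leq2L$. Let $A$ be the incidence matrix of good tests (rows) against good individuals (columns), and let $|A|$ be its number of ones.

\begin{claim}\label{C_good}
Each good individual lies in at most $4L$ good tests, and $p|A|\geq(1-O(\delta))m\ln2$.
\end{claim}
\begin{proof}
A good test contributes at least $1/2$ to $E_x$ for each member $x$, which gives the first assertion. By \eqref{eq_budget}, only $o_\omega(1)m$ tests are not good. Moreover, $E_x>2L$ implies $E_x\leq2(E_x-L')$. So by \eqref{eq_budget} the individuals that are not good have $p\sum E_x=o_\omega(1)m$. They thus occupy only $o_\omega(1)m/p$ places in good tests.
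\end{proof}

The matrix $Q=pAA^{\mathsf T}$ records the overlaps of the good tests. Let $s=\lceil1/\delta\rceil$, $v=w/s^d$ and $c=2/v$.

\begin{claim}\label{C_HS}
For an $\omega$-local design, $\sum_{a\neq a'}Q_{aa'}\min\{Q_{aa'},c\}\geq(1-O(\delta))\mu^dkL/\omega$. For an uncoupled design the same holds with $1$ in place of $\mu^d$.
\end{claim}
\begin{proof}
In the local case, cut $V$ into a grid of $(1+o(1))k/v$ boxes $V_i$ with sides $(1+o(1))b/s$. Let $v_i=p|V_i|\sim v$ and $\pi_a(i)=p\sum_{x\in V_i}A_{ax}$. Pad $A$ with zero columns for the remaining individuals, and let $\Pi$ be the orthogonal projection onto the functions that are constant on each box. Then $B=pA\Pi A^{\mathsf T}$ has entries
\[0\leq B_{aa'}=\sum_i\pi_a(i)\pi_{a'}(i)/v_i\leq c/2,\]
because $\|\pi_a\|_1\leq0.9$. It follows that $Q_{aa'}\min\{Q_{aa'},c\}\geq2B_{aa'}Q_{aa'}-B_{aa'}^2$. On the diagonal, the right-hand sides sum to at most $cm=O(k)$. Both $B$ and $Q-B$ are positive semidefinite, so $\tr(BQ)\geq\tr(B^2)$. Hence
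\begin{equation}\label{eq_HS}
\sum_{a\neq a'}Q_{aa'}\min\{Q_{aa'},c\}+O(k)\geq\tr(B^2)=\sum_{i,j}\frac{K_{ij}^2}{v_iv_j},\qquad\text{where }K_{ij}=\sum_a\pi_a(i)\pi_a(j).
\end{equation}
By Cauchy--Schwarz, the last sum is at least $\frac{1-o(1)}{vk}\sum_u(\sum_iK_{i,i+u})^2$.

The function $u\mapsto\sum_iK_{i,i+u}$ is the sum of the autocorrelations of the $\pi_a$. It does not change if we translate each $\pi_a$ separately. By locality, we may thus assume that all $\pi_a$ are supported on $\{0,\ldots,s+1\}^d\subset\ZZ^d$. With $\pi=\sum_a\pi_a$, the Fourier transform of this function is $\sum_a|\hat\pi_a|^2\geq|\hat\pi|^2/m$. Parseval's identity, Lemma~\ref{L_auto} and Claim~\ref{C_good} therefore give
\[\tr(B^2)\geq\frac{1-o(1)}{vk}\cdot\frac{\mu^d}{(s+2)^d}\cdot\frac{(p|A|)^4}{m^2}\geq(1-O(\delta))\frac{\mu^dm^2\ln^42}{wk}\geq(1-O(\delta))\frac{\mu^dkL}\omega.\]

In the uncoupled case let the $V_i$ be the batches. Dropping the exceptional batch changes $p|A|$ by only $O(L^2)$. Again $B_{aa'}\leq c/2$, so \eqref{eq_HS} holds. Now $K$ is diagonal, $v_i\leq pW$ and $\sum_iv_i\leq k$. Two applications of Cauchy--Schwarz give $\tr(B^2)\geq(\tr K)^2/(pWk)$ and $\tr K\geq(p|A|)^2/m$. We conclude as before.
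\end{proof}

\begin{proof}[Proof of Proposition~\ref{P_dis}]
Let $x$ be good. By the Harris inequality, omitting tests can only reduce the slack. So we may bound $\Phi_x$ by applying Lemma~\ref{L_Harris} to the sets $\partial a\setminus\{x\}$ for good $a\in\partial x$. We have $r_a=2+O(\delta)\leq3$ and $cD\leq8s^d/\omega=o_\omega(1)$. Moreover, $\nu$ times the size of the intersection of two such sets is at least $Q_{aa'}-p$. Thus
\[E_x-L'\geq\Phi_x\geq\frac{1-O(\delta)}2\sum_{a\neq a'}A_{ax}A_{a'x}\min\{Q_{aa'},c\}-O(pL^2).\]
Multiply by $p$ and sum over the good $x$. By \eqref{eq_budget} and Claim~\ref{C_HS} we obtain $\eta\geq(1-O(\delta))\mu^d/(2\omega)$ for local designs, and $\eta\geq(1-O(\delta))/(2\omega)$ for uncoupled ones. Choosing $\delta$ small in terms of $\eps$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{P_count}}
Fix $\xi>0$ and a set $I$ with $p|I|=\Theta(L)$. Let $\QQ$ be the law under which the members of $I$ are infected with probability $1-e^{-(1+\xi)\nu}$ instead of $p$. Let $H_I$ be the conditional entropy of $\hat\SIGMA$ given $\SIGMA_{V\setminus I}$ under $\QQ$.

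\begin{lemma}\label{L_tilt}
If $H_I\leq(1+\xi)p|I|\beta L-\Omega(L^2)$, then $\pr[I\text{ is ambiguous}]\geq\exp(-p|I|\xi^2/2-o(L))$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the event that $I$ is ambiguous, and let $Y$ be the number of infected members of $I$. Under $\QQ$ the entropy of $\SIGMA_I$ is $(1+\xi+o(1))p|I|\beta L$. So its conditional entropy given $\hat\SIGMA$ and $\SIGMA_{V\setminus I}$ is $\Omega(L^2)$. Outside $\mathcal A$ these data determine $\SIGMA_I$, as the unique lightest explanation. Revealing $Y$ and $\mathbf 1_{\mathcal A}$ costs entropy $O(L)$. Hence
\[\Omega(L^2)\leq O(L)+\Erw_\QQ[Y\mathbf 1_{\mathcal A}]\ln n\leq O(L)+O(L^2)\sqrt{\QQ[\mathcal A]},\]
and so $\QQ[\mathcal A]=\Omega(1)$. Under $\QQ$ we have $Y\sim(1+\xi)p|I|$ w.h.p. On this event
\[\ln\frac{\mathrm d\pr}{\mathrm d\QQ}=-p|I|\big((1+\xi)\ln(1+\xi)-\xi\big)-o(L)\geq-p|I|\xi^2/2-o(L).\qedhere\]
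\end{proof}

\begin{proof}[Proof of Proposition~\ref{P_count}]
Consider an $\omega$-local design in dimension one. Let $I$ be a random arc of $\lfloor\ell W\rfloor$ individuals, and set
\[\ell=2\kappa^2\omega,\qquad\xi=\frac{1-\delta}{\kappa\omega},\qquad\text{so that}\quad p|I|\xi^2/2\sim(1-\delta)^2L.\]
We bound $H_I$ by the sum of the conditional entropies of the single tests. A test $a$ with $\lambda=\nu|\partial a|$ and $u=\nu|\partial a\cap I|$ contributes $e^{u-\lambda}h(e^{-(1+\xi)u})$, which is at most $(1+\xi)g_\lambda(u)$.

Fix a window containing $\partial a$. Exactly $|I|-W+1$ positions of $I$ contain this window. The other positions that meet it form $W-1$ pairs, each of which cuts the window into complementary parts. By concavity, $g_\lambda(u)+g_\lambda(\lambda-u)\leq2g_\lambda(\lambda/2)$. The contributions of $a$ over all positions thus sum to at most
\[W\Big((\ell-1)h(e^{-(1+\xi)\lambda})+2(1+\xi)g_\lambda(\lambda/2)\Big)+1.\]
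For large $\omega$ this is at most $W(\ell+\kappa+\delta)\ln2$, whatever the value of $\lambda$. Indeed, for $\lambda$ in a small neighbourhood of $\ln2$ this follows from \eqref{eq_kappa} and continuity. Outside that neighbourhood the first term loses a constant multiple of $\ell$, while the second is bounded. Summing over the tests, we find that the mean of $H_I$ is at most
\[\frac{mW}n(\ell+\kappa+\delta)\ln2\leq\big(\ell+(2-\eps)\kappa+2\delta\big)w\beta L.\]
On the other hand, $(1+\xi)p|I|\beta L\sim(\ell+2\kappa(1-\delta))w\beta L$. If $\delta$ is small in terms of $\eps$, Markov's inequality shows that Lemma~\ref{L_tilt} applies to a constant fraction of all arcs. Lemma~\ref{L_amb} then shows that the design fails.

For an uncoupled design take $\xi=(1-\eps/2)\sqrt{2/\omega}$. A batch $I$ with $m_I$ tests has $H_I\leq m_I\ln2$. By Markov's inequality, Lemma~\ref{L_tilt} applies to a constant fraction of the batches. Since $p|I|\xi^2/2\leq((1-\eps/2)^2+o(1))L$, Lemma~\ref{L_amb} applies again.
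\end{proof}

\section{The coupled test design}\label{S_upper}

\subsection{Spatial coupling with a profile}
The design has three constant parameters: a profile $f$ of width $s\geq2$, an integer $N$, and a number $z$ with
\begin{equation}\label{eq_z}
1+\frac{\mu(f)+\delta}{2\omega}\leq z\leq2+2\beta.
\end{equation}
Throughout this section $\omega$ is large in terms of $d,\theta,\delta,f$. The required size of $\omega$ does not depend on $z$ or $N$. Let
\[v=p\lfloor b/s\rfloor^d\sim w/s^d,\qquad\Delta=zL/\ln2,\qquad M=\lceil v\Delta/\ln2\rceil.\]
A \emph{patch} is a cube made up of $N^d$ cubic compartments $V[i]$, $i\in[N]^d$, of side $\lfloor b/s\rfloor$. It is tested as follows.
\begin{description}
\item[LC1] For each $j\in[N+s-1]^d$ set up a compartment $F[j]$ of $M$ tests.
\item[LC2] For each $r\in\{0,\ldots,s-1\}^d$, every $x\in V[i]$ makes $\lfloor f_r\Delta\rfloor$ draws from $F[i+r]$ and joins the tests drawn. All draws are uniform and independent.
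\end{description}
A test in $F[j]$ recruits only from the compartments $V[j-r]$, so the design is $\omega$-local. We cover $V$ by $(1+o(1))k/(vN^d)$ patches, a few of which may overlap. In total we use
\begin{equation}\label{eq_m}
m\leq(1+o(1))(1+s/N)^d\,z\,\mdis
\end{equation}
tests. Each patch is diagnosed from its own tests. No seed is needed, because the boundary of the patch plays that role.

From now on we consider a single patch, with infected set $V_1$. An event holds \emph{reliably} if it fails with probability at most $k^{-1-\Omega(1)}$. It suffices to recover $V_1$ reliably. Let $\rho_i=|V_1\cap V[i]|/v$ for $i\in[N]^d$, and $\rho_i=1$ for all other $i\in\ZZ^d$. For a set $S$ of individuals in the patch let
\[\lambda_j(S)=\frac{\ln2}v\sum_rf_r|S\cap V[j-r]|.\]

\begin{proposition}\label{P_basic}
The following statements hold reliably.
\begin{enumerate}
\item[(i)] We have $\|\rho-1\|_2^2\leq2(1+\delta)s^d/\omega$.
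\item[(ii)] For all $S\subset V_1$ and all $j$, the fraction of tests in $F[j]$ without a member of $S$ is $e^{-\lambda_j(S)}+o(1)$.
\item[(iii)] For all individuals $x\neq y$, only $o(L)$ draws of $x$ hit a test of $y$ or repeat an earlier draw of $x$.
\end{enumerate}
\end{proposition}

Call a test \emph{private} for $x\in V_1$ if $x$ is its only infected member. The next proposition is where $\mu(f)$ enters.

\begin{proposition}\label{P_private}
There is a constant $\zeta>0$ such that reliably every $x\in V_1$ has at least $\zeta L$ private tests.
\end{proposition}

\subsection{The inference algorithms}
For $\theta>\theta^*$ we use a variant of {\tt SPIV}. Order $\ZZ^d$ lexicographically, and let $u_r=\delta+\ln2\sum_{r'\leq r}f_{r'}$. The algorithm maintains a set $\tau$, initially empty.
\begin{description}
\item[LS1] Go through the compartments in order. For $x\in V[i]$ let $Y_{x,r}$ count the draws of $x$ from $F[i+r]$ whose test contains no member of $\tau$ from an earlier compartment. Add $x$ to $\tau$ iff all its tests are positive and its \emph{score} $\sum_r\phi(u_r)Y_{x,r}$ is at least $(\beta+2\delta)L$.
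\item[LS2] Output all $x$ that lie in at least $\zeta L/2$ positive tests without a member of $\tau\setminus\{x\}$.
\end{description}

\begin{proposition}\label{P_spiv}
Suppose that $\theta>\theta^*$, that $\delta$ is small in terms of $\theta$, and that $\max_rf_r\leq\delta$. Then {\bf LS1--LS2} reliably output $V_1$.
\end{proposition}

For $\theta\leq\theta^*$ we search for the smallest set of individuals that explains the results of the patch. Since reliably $|V_1|=O(L)$, we can stop the search after time $n^{O(\ln n)}$. The search succeeds if every part of $V_1$ is seen by enough tests, even where the patch is crowded. To quantify this, define
\begin{equation}\label{eq_C}
\mathcal C(f,\omega)=\inf_{\rho,\alpha}\frac{\sum_jg_{\lambda_j}(y_j\ln2)}{\|\alpha\|_1\ln2},\qquad\text{where }\lambda_j=(f*\rho)_j\ln2,\quad y=f*\alpha.
\end{equation}
Here $\rho:\ZZ^d\to[0,\infty)$ ranges over the functions that satisfy Proposition~\ref{P_basic}(i), and $\alpha\neq0$ ranges over the finitely supported functions with $0\leq\alpha\leq\rho$.

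\begin{proposition}\label{P_cover}
If $z\,\mathcal C(f,\omega)>\beta\ln2$, then reliably $V_1$ is the unique smallest set that explains the results.
\end{proposition}

Estimating $\mathcal C(f,\omega)$ is an isoperimetric problem.

\begin{proposition}\label{P_iso}
If $d\geq2$ and all entries of $f$ are positive, then $\mathcal C(f,\omega)\geq1$. If $d=1$, $s=\lceil1/\delta\rceil$ and
\begin{equation}\label{eq_ends}
f_r=\frac\delta s+\frac{1-\delta}2\,\mathbf 1\{r\in\{0,s-1\}\},
\end{equation}
then $\mathcal C(f,\omega)\geq1-(1+O(\delta))/(2\kappa\omega)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T_free}]
Take the uniform profile of width two and a fixed small $\delta$. Assume $\eps\leq1$ and let $z=(1+\eps/2)\beta\ln2$. Since $\beta\ln2>1$, condition \eqref{eq_z} holds for all $\omega$ above a bound that does not depend on $\eps$. Propositions~\ref{P_cover} and~\ref{P_iso} show that inference succeeds. For large $N$, \eqref{eq_m} gives $m\leq(1+\eps)\mad$.
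\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_upper}]
Choose $\delta$ small in terms of $\eps,\theta,d$, and let $N=\lceil s\omega/\delta\rceil$. Then \eqref{eq_m} gives $m\leq(1+O(\delta)/\omega)z\mdis$.

If $\theta\geq\theta^*$, take $f$ from Lemma~\ref{L_auto} and let $z=1+(\mu(f)+\delta)/(2\omega)$. For $\theta>\theta^*$ apply Proposition~\ref{P_spiv}. For $\theta=\theta^*$ and $d\geq2$ apply Propositions~\ref{P_cover} and~\ref{P_iso}, noting that $z>1=\beta\ln2$.

If $\theta<\theta^*$ and $d\geq2$, use Theorem~\ref{T_free}. If $\theta<\theta^*$ and $d=1$, take $f$ from \eqref{eq_ends} and let $z=(1+\frac{1+C\delta}{2\kappa\omega})\beta\ln2$, where $C$ exceeds the constant hidden in Proposition~\ref{P_iso} by one. For large $\omega$, both \eqref{eq_z} and the hypothesis of Proposition~\ref{P_cover} hold.
\end{proof}

In the excluded case $(d,\theta)=(1,\theta^*)$, the profile \eqref{eq_ends} with a fixed $\delta$ satisfies both conditions for $z=1+C'/\omega$ with $C'$ large. Together with Theorem~\ref{T_lower}, this shows that the excess has order $1/\omega$ there.

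\subsection{Proof of Proposition~\ref{P_basic}}
Let $J(t)=t\ln t-t+1$. The counts $v\rho_i$, $i\in[N]^d$, are independent binomials with mean $v$. By the Chernoff bound, any particular outcome $\rho$ has probability at most $\exp(-v\sum_iJ(\rho_i))$. Reliably no count exceeds $L^2$, which leaves $e^{o(L)}$ outcomes. Hence reliably $v\sum_iJ(\rho_i)\leq(1+\delta/2)L$. Then $\max_i|\rho_i-1|=o_\omega(1)$, uniformly in $N$. So $J(\rho_i)\geq(1-\delta/4)(\rho_i-1)^2/2$, and (i) follows.

A fixed set $S$ of $O(L)$ individuals makes $O(L^2)$ draws. The expected fraction of $F[j]$ that they miss is $e^{-\lambda_j(S)}+o(1)$. By Azuma--Hoeffding, the number of missed tests deviates from its mean by more than $L^{7/4}=o(M)$ with probability $\exp(-\Omega(L^{3/2}))$. Given (i), the set $V_1$ has only $2^{O(L)}$ subsets, whence (ii).

Finally, given the draws of $y$ and the earlier draws of $x$, a draw of $x$ is of the kind in (iii) with probability at most $2\Delta/M=O(1/L)$. So at least $L/\sqrt{\ln L}$ such draws occur with probability at most $2^\Delta\exp(-\Omega(L\sqrt{\ln L}))$. This survives a union bound over all pairs. \qed

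\subsection{Proof of Proposition~\ref{P_private}}
Fix $x\in V[i]$ and let $S=V_1\setminus\{x\}$. Let $Z$ count the draws of $x$ that hit a test without a member of $S$. Then $Z$ is independent of the state of $x$. Let $\mathcal E$ be the event that $|S|\leq CL$ and that the estimate of Proposition~\ref{P_basic}(ii) holds for $S$. If the constant $C$ is large, then $\mathcal E$ fails with probability $O(k^{-2})$.

Let $0<t<1$ be a constant and put $\psi(\lambda)=\ln(1-(1-t)e^{-\lambda})$. Given $S$ and its draws, on $\mathcal E$ the expectation of $t^Z$ is at most $\exp(\Delta\sum_rf_r\psi(\lambda_{i+r}(S))+o(L))$. Because $\psi$ is concave,
\[\psi(\lambda)\leq\ln\frac{1+t}2+\frac{1-t}{1+t}(\lambda-\ln2).\]
Furthermore,
\[\Delta\sum_rf_r\big(\lambda_{i+r}(S)-\ln2\big)=\sum_uc_u\big(|S\cap V[i+u]|-v\big),\qquad\text{where }c_u=\frac{zL}v\sum_{r-r'=u}f_rf_{r'}.\]
The counts $|S\cap V[i+u]|$ are independent binomials with means at most $v$; outside the patch they are zero. Such a variable $X$ satisfies $\Erw e^{c(X-v)}\leq\exp(v(e^c-1-c))$ for $c\geq0$, and this bound increases in $c$. Therefore,
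\begin{equation}\label{eq_mgf}
\Erw[t^Z\mathbf 1_{\mathcal E}]\leq(1+t)^\Delta\exp\Big(-zL+v\sum_u(e^{c_u}-1-c_u)+o(L)\Big).
\end{equation}
We have $\max_uc_u=o_\omega(1)$. By Parseval's identity, $v\sum_uc_u^2=z^2L^2\|f*f\|_2^2/v\sim z^2\mu(f)L/\omega$. The exponential in \eqref{eq_mgf} is thus at most $k^{-q(z)}$, where
\[q(z)=z-z^2\,\frac{\mu(f)+\delta/2}{2\omega}.\]
For large $\omega$ the function $q$ increases on the interval \eqref{eq_z}, and it exceeds one at the left endpoint. Choosing first $t$ and then $\zeta$ small, we obtain
\[\pr[Z\leq2\zeta L]\leq t^{-2\zeta L}(1+t)^\Delta k^{-q(z)}+O(k^{-2})=k^{-1-\Omega(1)}.\]
The expected number of infected $x$ with $Z\leq2\zeta L$ is at most $O(L)$ times this bound. By Proposition~\ref{P_basic}(iii), repeated draws account for only $o(L)$ of $Z$. \qed

\subsection{Proof of Proposition~\ref{P_spiv}}
The \emph{ideal score} of $x$ is its score computed with $V_1$ in place of $\tau$. A healthy individual is an \emph{outlier} if all its tests are positive and its ideal score is at least $(\beta+\delta)L$. An infected individual is an \emph{outlier} if its ideal score is at most $(\beta+3\delta)L$. We first show that reliably there are only $O(1)$ outliers.

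Fix a compartment $V[i]$. Let $q_r$ be the fraction of tests in $F[i+r]$ without an infected individual from an earlier compartment, and let $q_r'$ be the fraction of negative tests. The compartment $V[i+r-r']$ is earlier than $V[i]$ iff $r'>r$. So Proposition~\ref{P_basic}(i) and (ii) give
\begin{equation}\label{eq_q}
q_r\geq e^{u_r-\ln2-2\delta},\qquad q_r'\geq q_re^{-u_r}.
\end{equation}

Condition on $V_1$ and its draws, and let $x\in V[i]$ be healthy. Give a draw of $x$ from $F[i+r]$ the value $0$ if its test is negative, the value $1$ if the test has an infected member from an earlier compartment, and the value $e^{\phi(u_r)}$ otherwise. By \eqref{eq_q} the mean value is
\[1-q_r+\frac{q_r-q_r'}{1-e^{-u_r}}\leq1.\]
Markov's inequality, applied to the product of the values, shows that $x$ is an outlier with probability at most $e^{-(\beta+\delta)L}=pk^{-\delta}$.

Next, condition only on $V_1$ and the draws from earlier compartments, and let $x\in V[i]$ be infected. By \eqref{eq_g} and \eqref{eq_q}, its expected ideal score is at least
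\[e^{-2\delta}\Delta\sum_rf_rg'_{\ln2}(u_r)-O(1)\geq e^{-2\delta}\Delta\,\frac{g_{\ln2}(\ln2+2\delta)-g_{\ln2}(2\delta)}{\ln2}-O(1).\]
Here we compared the sum with an integral, using that $g'_{\ln2}$ decreases and $f_r\leq\delta$. The last fraction tends to one as $\delta\to0$, while $\Delta\geq L/\ln2$ and $\beta<1/\ln2$. So for small $\delta$ the mean is at least $(\beta+4\delta)L$. The ideal score is a sum of $O(L)$ independent terms in $[0,\phi(\delta)]$. By Azuma--Hoeffding, $x$ is an outlier with probability $k^{-\Omega(1)}$.

In both cases the individuals of $V[i]$ are outliers independently under the conditioning, and the expected number of outliers is $k^{-\Omega(1)}$. The probability of $C$ or more outliers is therefore $k^{-C\,\Omega(1)}$, which is below $k^{-2}$ for a large constant $C$. As there are $O(1)$ compartments, reliably there are $O(1)$ outliers in all.

Now suppose that so far {\bf LS1} has misclassified only outliers. By Proposition~\ref{P_basic}(iii), every score in the next compartment is then within $o(L)$ of the ideal score. So there, too, only outliers are misclassified. By induction, $\tau$ differs from $V_1$ in $O(1)$ individuals.

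Finally, a test that {\bf LS2} counts for a healthy individual contains a member of $V_1\setminus\tau$. There are only $o(L)$ such tests, again by (iii). For an infected individual, {\bf LS2} counts all its private tests except the $o(L)$ that contain a member of $\tau\setminus V_1$. Proposition~\ref{P_private} completes the proof. \qed

\subsection{Proof of Proposition~\ref{P_cover}}
Condition on $V_1$ and its draws, and assume the conclusions of Propositions~\ref{P_basic}(i), (ii) and~\ref{P_private}. A competing set has the form $(V_1\setminus S)\cup T$, where $\emptyset\neq S\subset V_1$ and $T$ consists of at most $|S|$ healthy individuals. Since the patch has $O(L/p)$ individuals, there are at most $e^{t(\beta+o(1))L}$ pairs $(S,T)$ with $|S|=t$.

Let $M_j$ be the number of tests in $F[j]$ without a member of $V_1\setminus S$, and let $Z_j$ be the number of positive ones among them. If the competitor explains the results, then among these $M_j$ tests $T$ hits precisely the $Z_j$ positive ones. The law of the set of tests that $T$ hits in $F[j]$ is invariant under permutations, and these sets are independent for different $j$. So the competitor explains the results with probability at most
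\begin{equation}\label{eq_binom}
\prod_j\binom{M_j}{Z_j}^{-1}.
\end{equation}

Choose a constant $\zeta'>0$ with $\zeta\ln(1/(3\zeta'))\geq\beta+3$, and suppose first that $t\leq\zeta'L$. For large $\omega$ we have $M\geq L\Delta$ and $M_j\geq M/3$. Hence $Z_j\leq t\Delta\leq\zeta'M$, and so $\binom{M_j}{Z_j}\geq(3\zeta')^{-Z_j}$. The private tests of the members of $S$ ensure that $\sum_jZ_j\geq t\zeta L$. Thus \eqref{eq_binom} is at most $e^{-t(\beta+3)L}$. All pairs with $t\leq\zeta'L$ together contribute $O(k^{-2})$.

Now suppose that $t>\zeta'L$. Let $\alpha_i=|S\cap V[i]|/v$, and define $\lambda_j,y_j$ as in \eqref{eq_C}. Then $\lambda_j(S)=y_j\ln2$ and $\lambda_j(V_1)\leq\lambda_j$. Apply Proposition~\ref{P_basic}(ii) to $V_1\setminus S$ and to $V_1$. Since $g_\lambda(u)$ decreases in $\lambda$, Stirling's formula gives
\[\sum_j\ln\binom{M_j}{Z_j}=M\sum_jg_{\lambda_j(V_1)}(y_j\ln2)-o(L^2)\geq t\Delta\,\mathcal C(f,\omega)-o(L^2).\]
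By assumption, $\Delta\,\mathcal C(f,\omega)\geq(\beta+\Omega(1))L$. So all pairs with $t>\zeta'L$ together contribute $e^{-\Omega(L^2)}$. \qed

\subsection{Proof of Proposition~\ref{P_iso}}
Fix $\rho,\alpha$ as in \eqref{eq_C}, and let
\[\chi_i=\alpha_i/\rho_i\in[0,1],\qquad\xi=f*\rho-1,\qquad t_j=y_j/(1+\xi_j).\]
Then $\lambda_j=(1+\xi_j)\ln2$ and $\|\xi\|_\infty\leq\|\xi\|_2\leq\|\rho-1\|_2=o_\omega(1)$. Moreover, $t_j$ is a convex combination of the values $\chi_{j-r}$, with weights $f_r\rho_{j-r}/(1+\xi_j)\geq(1-\delta)f_r$.

We split the numerator of \eqref{eq_C} into a volume term and a boundary term. The function $\gamma_\lambda(t)=g_\lambda(t\lambda)-tg_\lambda(\lambda)$ is concave and non-negative on $[0,1]$, and it vanishes at both ends. Since $g_{\lambda_j}(\lambda_j)/\lambda_j=h(e^{-\lambda_j})/\lambda_j\geq1-(1+\delta)|\xi_j|$ and $\|y\|_1=\|\alpha\|_1$, we have
\begin{equation}\label{eq_split}
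\frac1{\ln2}\sum_jg_{\lambda_j}(y_j\ln2)\geq\|\alpha\|_1-(1+\delta)\sum_jy_j|\xi_j|+\Gamma,\qquad\text{where }\Gamma=\frac1{\ln2}\sum_j\gamma_{\lambda_j}(t_j).
\end{equation}
By \eqref{eq_kappa}, $2\gamma_{\lambda_j}(1/2)\geq(1-\delta)\kappa\ln2$. For $\chi,\chi'\in[0,1]$, the midpoint $(\chi+\chi')/2$ is a convex combination of $0,1/2,1$ with weight $|\chi-\chi'|$ on $1/2$. Concavity therefore yields, for any $r\neq r'$,
\begin{equation}\label{eq_TV}
\Gamma\geq(1-\delta)^2\kappa\min\{f_r,f_{r'}\}\sum_j|\chi_{j-r}-\chi_{j-r'}|.
\end{equation}

\smallskip\noindent\emph{Case 1: $d\geq2$.}
Let $\nabla_1,\nabla_2$ be the difference operators in the first two coordinates. As $\chi$ is finitely supported, each value $\chi_i$ is at most the total variation of $\chi$ along either of the two coordinate lines through $i$. Multiplying the two bounds and summing over $i$ gives the discrete Sobolev inequality
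\[\|\chi\|_2^2\leq\|\nabla_1\chi\|_1\|\nabla_2\chi\|_1.\]
So \eqref{eq_TV} implies $\Gamma\geq\frac\kappa2(\min_rf_r)\|\chi\|_2$. On the other hand,
\[\sum_jy_j|\xi_j|\leq\|\alpha\|_2\|\xi\|_2\leq2\|\chi\|_2\|\rho-1\|_2=o_\omega(1)\|\chi\|_2.\]
For large $\omega$, the right-hand side of \eqref{eq_split} is thus at least $\|\alpha\|_1$.

\smallskip\noindent\emph{Case 2: $d=1$ and $t_j\leq1-\delta^2/s$ for all $j$.}
By concavity, $\gamma_{\lambda_j}(t_j)\geq2\gamma_{\lambda_j}(1/2)\min\{t_j,1-t_j\}$, and the minimum is at least $\delta^2t_j/s$. Hence $\Gamma\geq\kappa\delta^2\|\alpha\|_1/(2s)$. Since $\sum_jy_j|\xi_j|\leq\|\xi\|_\infty\|\alpha\|_1$, the right-hand side of \eqref{eq_split} is again at least $\|\alpha\|_1$.

\smallskip\noindent\emph{Case 3: $d=1$ and $t_j>1-\delta^2/s$ for some $j$.}
Each $\chi_{j-r}$ has weight at least $(1-\delta)\delta/s$ in $t_j$. Therefore $\chi_{j-r}\geq1-2\delta$ for all $0\leq r<s$. Along each of the $s-1$ residue classes modulo $s-1$, the function $\chi$ thus rises from $0$ to at least $1-2\delta$ and returns to $0$. Applying \eqref{eq_TV} with $r=0$ and $r'=s-1$ gives
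\[\Gamma\geq(1-\delta)^3(1-2\delta)\kappa(s-1)=(1-O(\delta))\kappa s.\]
Further, $\|y\|_2^2\leq\|y\|_\infty\|y\|_1\leq(1+\delta)\|\alpha\|_1$. By Cauchy--Schwarz, the bound on $\|\rho-1\|_2$ and the inequality $x\leq\Gamma+x^2/(4\Gamma)$,
\[(1+\delta)\sum_jy_j|\xi_j|\leq(1+\delta)^2\sqrt{\frac{2s\|\alpha\|_1}\omega}\leq\Gamma+(1+\delta)^4\frac{s\|\alpha\|_1}{2\omega\Gamma}\leq\Gamma+\frac{1+O(\delta)}{2\kappa\omega}\|\alpha\|_1.\]
Inserting this into \eqref{eq_split} completes the proof. \qed

\end{document}
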